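# DESIGN-ADAPTIVE ESTIMATION OF DISCOUNT FUNCTIONS BY KERNEL SMOOTHING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the kernel estimator of the discount function due to Linton, Mammen, Nielsen and Tanggaard makes full use of bond prices, however the payments are bundled into bonds. The answer depends on the kernel. We consider pointwise mean squared error over a Sobolev ball, with Gaussian errors and symmetric unimodal kernels with exponentially bounded tails. Payments must be evenly spread at the scale of the bandwidth, with boundedly many per bond in each window, and prices must identify polynomials of the fitted degree. The discount function itself need not be identified. We give a necessary and sufficient condition on the kernel for the estimator to be minimax, in finite samples and up to one constant, for all such designs. In local linear smoothing the Epanechnikov kernel satisfies the condition, while the uniform, triangular, quartic and Gaussian kernels do not. In local constant smoothing no kernel does. Under a further restriction on the bunching of dates, we find the exact order of the worst loss of efficiency for bonds with at most $m+1$ payments. For the local linear uniform, quartic and Gaussian estimators it is $m^{1/2}$, $m^{1/3}$ and $m/(\log m)^2$.

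*Key words:* Coupon bonds; Design adaptivity; Epanechnikov kernel; Local linear; Minimax risk; Yield curve.

## 1 Introduction

A coupon bond is a bundle of payments, and only the bundle has a price. Linton, Mammen, Nielsen and Tanggaard (1998, 2001), henceforth LMNT, showed how to recover the discount function from such prices by kernel smoothing. They minimize an integrated local least squares criterion, as in the smooth backfitting of Mammen, Linton and Nielsen (1999). Koo, La Vecchia and Linton (2021) treat a panel extension, and Liu and Wu (2021) use a version of the method to construct Treasury yield curves.

The theory in LMNT (1998) requires an integral operator to be eventually contracting and to have a square integrable kernel; see also Mammen and Yu (2009) on equations of the second kind. The variance at a date $s$ is then determined by the payments near $s$. In general, however, it matters how those payments are bundled with others. The same payments may determine $d(s)$ accurately, poorly, or not at all.

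LMNT motivate their local linear estimator by the design adaptivity of Fan (1992). We take that idea literally. Is the estimator about as accurate as the best procedure for the given bonds, whatever the bundling?

The benchmark is known. For a linear functional over a Sobolev ball, a smoothing spline is minimax among linear estimators for every design [Speckman (1979), Li (1982)], and nonlinear estimators gain little [Donoho (1994)]. Penalized methods for bond data include Fisher, Nychka and Zervos (1995) and Filipović, Pelger and Ye (2022). For kernel methods, the efficiency results we know concern direct observations. There the Epanechnikov kernel is asymptotically optimal for every polynomial degree, and other common kernels lose only a few percent [Fan (1993), Fan, Gasser, Gijbels, Brockmann and Engel (1997); see also Armstrong and Kolesár (2020)]. The equivalence of splines and kernels in Silverman (1984) also concerns direct observations.

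With coupon bonds the choice of kernel is a first order matter. We impose conditions on the spread of the payments, but none on the integral operator beyond identification of polynomials. We then show that the estimator matches the benchmark, up to a constant that does not depend on the design, if and only if the Fourier transforms of the kernel and its moment functions jointly decay at one particular rate. Among the kernels proportional to $(1-u^2)_+^a$, local linear smoothing meets this requirement only for $a=1$. Under a further restriction on the bunching of dates, one formula gives the order of the worst loss for every kernel we consider. For the uniform, quartic and Gaussian kernels, searching over bandwidths within a factor $A$ of the reference value recovers at most a factor of order $\log A$.

Our starting point is to write the criterion as penalized least squares. Related representations appear in Buja, Hastie and Tibshirani (1989), Bishop (1995), Mammen, Marron, Turlach and Wand (2001) and Huang and Chen (2008). What is new, to our knowledge, is a two-sided bound for this penalty at all frequencies, together with designs showing that any discrepancy from the spline penalty is reflected in the risk.

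Section 2 defines the estimator and section 3 states the results. Section 4 works out examples, and section 5 treats present values and confidence intervals. The appendix contains the proofs.

## 2 Local Polynomial Smoothing of Coupon Bonds

### 2.1 The Estimator

Bond $i$ pays $b_{ij}\neq0$ at distinct dates $\tau_{ij}\in[0,\bar\tau]$, $j=1,\dots,m_i$. These nonrandom quantities form the *design*. We observe

$$p_i=\sum_{j=1}^{m_i}b_{ij}d(\tau_{ij})+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $\varepsilon_i$ are independent $N(0,\sigma^2)$. Known heteroskedasticity can be removed by rescaling the bonds. With $\delta_t$ the point mass at $t$, define

$$(Bg)_i=\sum_jb_{ij}g(\tau_{ij}),\qquad B^*w=\sum_{i,j}w_ib_{ij}\delta_{\tau_{ij}},\qquad \mu=\sum_{i,j}b_{ij}^2\delta_{\tau_{ij}}.$$

Fix $k\ge1$ and let $\mathcal P$ be the polynomials of degree less than $k$. A *field* $\theta$ assigns measurably a polynomial $\theta_x\in\mathcal P$ to each $x\in\mathbb R$. With $K_h(u)=K(u/h)/h$, let $\widehat\theta$ minimize

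$$Q_n(\theta)=\sum_{i=1}^n\int\Big\{p_i-\sum_jb_{ij}\theta_{x_j}(\tau_{ij})\Big\}^2\prod_jK_h(x_j-\tau_{ij})\,dx_j .\tag{2}$$

We estimate $d^{(l)}(s)$ by $\widehat d^{(l)}(s)=\widehat\theta_s^{(l)}(s)$, $0\le l<k$. The cases $k=1$ and $k=2$ are the local constant and local linear estimators of LMNT.

Put $T\theta(t)=\int K_h(t-x)\theta_x(t)\,dx$. Splitting each integral in (2) into a squared mean and a variance gives

$$Q_n(\theta)=|p-BT\theta|^2+\mathrm{pen}(\theta),\qquad \mathrm{pen}(\theta)=\iint K_h(t-x)\{\theta_x(t)-T\theta(t)\}^2dx\,\mu(dt).\tag{3}$$

The first order condition is that, for all $P\in\mathcal P$,

$$\int K_h(t-s)P(t)\{\widehat\theta_s(t)-T\widehat\theta(t)\}\mu(dt)=(p-BT\widehat\theta)\cdot B[K_h(\cdot-s)P].\tag{4}$$

This is the integral equation of LMNT. It holds for almost every $s$, and we use it to define $\widehat\theta_s$ at every $s\in[0,\bar\tau]$. Existence and uniqueness are shown in Lemma 2.

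### 2.2 The Estimator as a Portfolio

Let $\mathcal D=\{d:\int_0^{\bar\tau}d^{(k)}(t)^2dt\le L^2\}$. The *risk* $R$ of an estimator is its maximum mean squared error over $\mathcal D$. The minimax risk $R^*$ is the infimum of $R$ over all estimators of the same quantity, for the given design.

A linear estimator $w\cdot p$ of $d(s)$ is the price of a portfolio. Its cash flow differs from that of a zero coupon bond by $\nu=\delta_s-B^*w$. Writing $\widetilde\nu(\omega)=\int e^{-i\omega t}\nu(dt)$, its risk is

$$R(w)=\sigma^2|w|^2+\frac{L^2}{2\pi}\int|\widetilde\nu(\omega)|^2\rho_*(\omega)\,d\omega,\qquad\rho_*(\omega)=\omega^{-2k}.\tag{5}$$

Define

$$K_j(u)=u^jK(u),\qquad S(\omega)=\sum_{j<k}|\widetilde K_j(\omega)|^2,\qquad\rho(\omega)=S(\omega)(1+\omega^{-2k}).\tag{6}$$

The idea of the paper is as follows. In units where $h=1$, the kernel method picks a portfolio that nearly minimizes (5) with $\rho_*$ replaced by $\rho$. At low frequencies the two weights are comparable for every kernel. With zero coupon bonds the high frequencies are harmless, because their contribution is dominated by the pricing errors. With $m$ coupons the mismatch can accumulate $m$ times for each pricing error, and the high frequencies matter.

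## 3 Minimax Properties

Throughout we fix $k\ge1$, $\kappa\ge2$, $q\ge2$ and a kernel satisfying the following condition.

**(K)** $K$ is a symmetric density, nonincreasing on $[0,\infty)$, with $K(1/2)>0$ and $\sup_ue^{|u|}K(u)<\infty$.

Positive constants $c,C$, and those implied by $\asymp$, depend only on $K,k,\kappa,q$.

### 3.1 Design Adaptivity

Let $\lambda>0$ measure the intensity of payments, and take

$$h=\{\sigma^2/(\lambda L^2)\}^{1/(2k)}.\tag{7}$$

**Assumptions for Theorem 1**

**(A1)** $\bar\tau\ge h$, and $\lambda|I|\le\mu(I)\le\kappa\lambda|I|$ for every closed interval $I\subset[0,\bar\tau]$ of length $h/(8k)$.

**(A2)** No bond has more than $q$ payments in a closed interval of length $h$.

**(A3)** $BP\ne0$ for every nonzero $P\in\mathcal P$.

Condition A1 concerns only the pooled payments. It counts coupons, so it allows long ranges in which no bond matures. Condition A2 holds if coupon dates are more than $h$ apart. Condition A3 says that a polynomial discount function would be identified. There is no bound on $n$, $\bar\tau/h$ or the $m_i$, and no restriction on the rank of $B$ beyond A3.

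THEOREM 1 [DESIGN ADAPTIVITY]. *Suppose that*

$$0<\inf_\omega(1+\omega^{2k})S(\omega)\le\sup_\omega(1+\omega^{2k})S(\omega)<\infty.\tag{8}$$

*Then there is a constant $C$ such that, under A1–A3, for every $s\in[0,\bar\tau]$ and $0\le l<k$, the estimator $\widehat d^{(l)}(s)$ satisfies*

$$R\le C\,R^*.$$

*If (8) fails, no such constant exists, even for $l=0$ and designs with positive payments.*

The bandwidth (7) depends on the design only through $\lambda$. It need not be adjusted when $d(s)$ is weakly identified. Condition (8) requires that the $\widetilde K_j$ have no common zero and that they jointly decay at the right rate. Conditions of this type are familiar in multichannel deconvolution; see Casey and Walnut (1994).

### 3.2 The Loss from Other Kernels

For an integer $m\ge2$ we consider one more condition.

**(A4)** Each bond has at most $m+1$ payments, and $\mu(I)\le\kappa\lambda|I|$ for every closed interval of length $h/m$.

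Define

$$G_m(\omega)=\frac{1+m\rho(\omega)}{1+m\rho_*(\omega)},\qquad\Lambda(m)=\frac{\sup_{\omega>0}G_m(\omega)}{\inf_{\omega>0}G_m(\omega)}.\tag{9}$$

THEOREM 2 [EXACT ORDER OF THE LOSS]. *Let $\mathcal E(m)$ be the supremum of $R/R^*$ for $\widehat d^{(l)}(s)$ over all designs satisfying A1–A4, all $s\in[0,\bar\tau]$ and all $l<k$. Then*

$$c\,\Lambda(m)\le\mathcal E(m)\le C\,\Lambda(m)\qquad\text{for all }m\ge2.$$

*The lower bound is obtained with $l=0$, by bonds that pay $m$ equal positive coupons at equally spaced dates and a positive sum on a common final date.*

### 3.3 Bandwidth Choice

In ordinary regression a change of kernel is largely undone by a change of bandwidth. This is not so here.

THEOREM 3 [OTHER BANDWIDTHS]. *Suppose that $K$ is Gaussian, or that $S(\omega)\asymp(1+|\omega|)^{-2\alpha}$ for some $\alpha$. For every $m\ge2$ and $A\ge2$ there are a design with positive payments satisfying A1–A4, and a date $s$, such that the estimator of $d(s)$ with any nonrandom bandwidth in $[h/A,Ah]$ satisfies*

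$$R\ge c\,\frac{\Lambda(m)}{\log A}\,R^*.$$

*In the second case the logarithm can be omitted if $\alpha\le k$.*

## 4 Examples

### 4.1 Standard Kernels

Suppose that $S(\omega)\asymp(1+|\omega|)^{-2\alpha}$. Then $G_m\asymp1$ on $(0,1]$, and $G_m\asymp(1+m\omega^{-2\alpha})/(1+m\omega^{-2k})$ on $[1,\infty)$. The extreme order is reached at $\omega=m^{1/(2\max(\alpha,k))}$, so

$$\Lambda(m)\asymp m^{|\alpha-k|/\max(\alpha,k)}.\tag{10}$$

Let $K\propto(1-u^2)_+^a$ with $a\ge0$, and let $k\ge2$. Then $\widetilde K_0$ and $\widetilde K_1$ are multiples of $\omega^{-a-1/2}J_{a+1/2}(\omega)$ and $\omega^{-a-1/2}J_{a+3/2}(\omega)$. These Bessel functions have no common positive zero, and the sum of their squares is asymptotic to $2/(\pi\omega)$ [Watson (1944)]. The remaining $K_j$ are combinations of the same two functions $K_0,K_1$ for exponents $a,a+1,\dots$, so their transforms decay at least as fast. Hence $\alpha=a+1$, and (8) holds exactly when $a=k-1$.

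Thus local linear smoothing calls for the Epanechnikov kernel, and local quadratic smoothing for the quartic. Outside this family there are other solutions, such as $e^{-|u|}/2$ for $k=2$. The orders for local linear smoothing are as follows.

| Kernel | $S(\omega)$ for large $\omega$ | $\Lambda(m)$ |
|---|---|---|
| Uniform | $\omega^{-2}$ | $m^{1/2}$ |
| Epanechnikov | $\omega^{-4}$ | $1$ |
| Quartic | $\omega^{-6}$ | $m^{1/3}$ |
| Triweight | $\omega^{-8}$ | $m^{1/2}$ |
| Gaussian | $\omega^2e^{-\omega^2}$ | $m/(\log m)^2$ |
| Triangular | has zeros | $m$ |

For the last two rows, note first that $\sup G_m\asymp1$.

For the Gaussian kernel, $S(\omega)=(1+\omega^2)e^{-\omega^2}$. We have $1/G_m\le C\sqrt m$ when $\omega^2\le\frac12\log m$, and $1/G_m\le1+4m/(\log m)^2$ otherwise. The latter order is reached at $\omega^2=2\log m$.

For the triangular kernel, $\widetilde K$ has a double zero at $2\pi$, so $G_m(2\pi)\asymp1/m$. The bound $G_m\ge c/m$ holds for every kernel.

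Finally, *no kernel satisfies (8) when $k=1$*. The real continuous function $\widetilde K$ would have to exceed $c/(1+|\omega|)$. But a bounded density with a nonnegative Fourier transform has an integrable transform.

### 4.2 A Thinly Populated Range of Maturities

Let $k=2$ and let $\bar\tau=M\ge3$ be an integer. Each bond has principal one and pays a fixed positive coupon at maturity and at unit intervals before it. One bond matures at each multiple of $1/n_1$ in $(0,M]$. A second group has one bond maturing at each multiple of $1/n_2$ in $(M-1,M]$, where $n_2\ge n_1\to\infty$. Fix $\sigma$, $L$ and $s\in(0,M-2)$; constants in this example may depend on these and on the coupon and $M$. Conditions A1–A4 hold with fixed $\kappa$, $m=M$, $\lambda\asymp n_2$ and $h\asymp n_2^{-1/4}$.

The minimax risk for $d(s)$ is of order $n_1^{-3/4}$. For the upper bound, solve the pricing equations of the first group recursively. This gives unbiased estimates of each $d(i/n_1)$ with bounded variance, independent within a period. Smooth them over a window of width $n_1^{-1/4}$.

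For the lower bound, let $g$ be a bump of unit height and width $n_1^{-1/4}$ at $s$, minus the same bump at $s+1$. It changes no price in the second group, and $|Bg|^2+\int(g'')^2\le Cn_1^{3/4}$. Now apply the two-point argument of Lemma 4(c) to $\pm cn_1^{-3/8}g$.

By Theorem 2 the kernel estimator attains the rate $n_1^{-3/4}$. It does so with a bandwidth that ignores $n_1$, even when most windows contain no maturity date. The variance formula of LMNT, whose conditions do not cover this design, would give the smaller order $(n_2h)^{-1}\asymp n_2^{-3/4}$.

## 5 Extensions and Conclusions

The averaged curve $T\widehat\theta$ can be used to value other instruments with the same bandwidth.

THEOREM 4 [PRESENT VALUES]. *Suppose that $K$ vanishes outside $[-1,1]$ and satisfies (8). Assume A1 and A3, and assume A2 only for the intervals $[0,h]$ and $[\bar\tau-h,\bar\tau]$. For every finite signed measure $\ell$ on $[h,\bar\tau-h]$, the estimator $\int T\widehat\theta\,d\ell$ of $\int d\,d\ell$ satisfies $R\le CR^*$.*

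The estimator is linear, say $\widehat d(s)=\widehat w\cdot p$, and its maximum bias $\bar b$ can be computed from (5). As in Donoho (1994), the interval $\widehat d(s)\pm(z_{\alpha/2}\sigma|\widehat w|+\bar b)$ has coverage at least $1-\alpha$ on $\mathcal D$. Under the conditions of Theorem 1, its half-length is at most $C(1+z_{\alpha/2})\sqrt{R^*}$.

Normality is used only to compare with nonlinear estimators and to obtain this coverage. For uncorrelated errors with variance $\sigma^2$, Theorems 1–4 hold with $R^*$ replaced by the best linear risk.

The results have limits. We have not evaluated the constants, and (7) requires $\sigma/L$. The class $\mathcal D$ imposes neither $d(0)=1$ nor monotonicity, and we do not treat the exponential estimators of LMNT. The lower bounds are worst cases and do not measure the loss in any particular market. Subject to these limits, the Epanechnikov kernel gives the local linear estimator a guarantee that the other kernels in the table lack.

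## 6 Appendix: Proofs of Theorems

Replace $\tau_{ij}$ by $\tau_{ij}/h$, $d$ by $d(h\,\cdot)/(Lh^{k-1/2})$, $p$ by $p/\sigma$, and $b_{ij}$ by $b_{ij}Lh^{k-1/2}/\sigma$. This leaves risk ratios unchanged. By (7), we may therefore assume that $\sigma=L=\lambda=h=1$. The dates lie in $[0,N]$ with $N\ge1$.

For a finite signed measure $\nu$ on $[0,N]$ and a weight $\varphi\ge0$, write

$$\nu(g)=\int g\,d\nu,\qquad\|\nu\|_\varphi^2=\frac1{2\pi}\int|\widetilde\nu|^2\varphi\,d\omega.$$

The $K_j$ are integrable and of bounded variation. Hence $S$ is continuous and $S(\omega)\le C/(1+\omega^2)$, while $S(0)\ge1$. It follows that $\|\nu\|_\rho$ and $\|\nu\|_{\rho_*}$ are finite exactly when $\nu$ annihilates $\mathcal P$. In that case $\nu=F^{(k)}$ for some $F\in L_2$ supported in $[0,N]$, and

$$\sup_{d\in\mathcal D}|\nu(d)|=\|F\|_2=\|\nu\|_{\rho_*}.\tag{11}$$

Otherwise the supremum is infinite. This proves (5).

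Let $P(t)=\sum_{j<k}\gamma_j(t-x)^j$, and let $I\subset[0,N]$ have length $1/4$ and lie within distance one of $x$. Then

$$\sum_j\gamma_j^2\le C\int_IP^2d\mu.\tag{12}$$

To see this, take $k$ subintervals of length $1/(8k)$ separated by gaps of that length. Choose a minimizer of $|P|$ in each, and use A1 and Lagrange interpolation. Since $K(1/2)>0$ and unit intervals have bounded $\mu$-measure,

$$\int K(t-x)P(t)^2\mu(dt)\le C\sum_j\gamma_j^2\quad\text{for all }x,\qquad\text{with }\asymp\text{ for }x\in[0,N].\tag{13}$$

Let $\|\cdot\|$ be the norm of $L_2(K(t-x)\,dx\,\mu(dt))$. Fields of finite norm form a closed subspace $\mathcal H$. The operator $T$ is the projection onto functions of $t$ alone, and $\mathrm{pen}(\theta)=\|\theta-T\theta\|^2$.

For a smooth function $u$, let $\theta^u_x\in\mathcal P$ be its Taylor polynomial at $x$. We have $\{\theta_x^u(t)-u(t)\}^2\le|t-x|^{2k-1}\big|\int_x^t(u^{(k)})^2\big|$. Fubini's theorem and (K) give

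$$\mathrm{pen}(\theta^u)\le\|\theta^u-u\|^2\le C\|u^{(k)}\|_2^2.\tag{14}$$

LEMMA 1. *Under A1, for each $\theta\in\mathcal H$ there is a smooth $u$, with $u^{(k)}$ of compact support, such that $\|u^{(k)}\|_2^2+\|\theta-\theta^u\|^2\le C\,\mathrm{pen}(\theta)$.*

PROOF. Cover $[0,N]$ by intervals $I_r=[\alpha_r,\alpha_r+1/2]\subset[0,N]$ whose left endpoints are equally spaced, with spacing in $[1/8,1/4]$. Put

$$E(x)=\int K(t-x)\{\theta_x(t)-T\theta(t)\}^2\mu(dt).$$

Choose $x_r\in I_r$ with $E(x_r)\le2\int_{I_r}E$, and let $P_r=\theta_{x_r}$. Since $K(t-x_r)\ge K(1/2)$ on $I_r$,

$$\sum_r\int_{I_r}(P_r-T\theta)^2d\mu\le C\,\mathrm{pen}(\theta).$$

Consecutive intervals overlap in length at least $1/4$. By (12), the squared coefficients of $P_{r+1}-P_r$, expanded about $\alpha_{r+1}$, sum over $r$ to at most $C\,\mathrm{pen}(\theta)$.

Let $\zeta$ increase smoothly from 0 to 1 on $[0,1/8]$, and set

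$$u=P_1+\sum_r\zeta(\cdot-\alpha_{r+1})(P_{r+1}-P_r).$$

At each $t\in[0,N]$, $u(t)$ is a convex combination of values $P_r(t)$ with $t\in I_r$. Hence $\|u-T\theta\|^2\le C\,\mathrm{pen}(\theta)$. The derivative $u^{(k)}$ vanishes outside the intervals $[\alpha_{r+1},\alpha_{r+1}+1/8]$, so $\|u^{(k)}\|_2^2\le C\,\mathrm{pen}(\theta)$. The triangle inequality and (14) complete the proof. ■

Fix $s$ and $l$. By (13) there is a function $W(t)=K(t-s)P_s(t)$, with $P_s\in\mathcal P$, such that

$$\int WP\,d\mu=P^{(l)}(s)\quad(P\in\mathcal P),\qquad|W(t)|\le Ce^{-|t-s|/2}.$$

Define $\|\nu\|_K=\sup\{|\nu(T\theta)|:\theta\in\mathcal H,\ \mathrm{pen}(\theta)\le1\}$.

LEMMA 2. *Under A1 and A3, $Q_n$ has a unique minimizer in $\mathcal H$, and $\widehat d^{(l)}(s)=\widehat w\cdot p$, where $\widehat w$ minimizes*

$$\Phi(w)=|w-BW|^2+\|W\mu-B^*w\|_K^2.$$

PROOF. The quadratic form $[\theta,\theta]=|BT\theta|^2+\mathrm{pen}(\theta)$ differs from $\|\theta\|^2$ by a form of finite rank. If it vanishes, then $\theta$ is a single polynomial by Lemma 1, and $\theta=0$ by A3. So it defines an equivalent inner product on $\mathcal H$. The unique minimizer satisfies $[\widehat\theta,\theta]=p\cdot BT\theta$ for all $\theta$.

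Taking $P=P_s$ in (4) gives

$$\widehat d^{(l)}(s)=BW\cdot p+\nu_0(T\widehat\theta),\qquad\nu_0=W\mu-B^*BW.$$

Let $\xi\in\mathcal H$ satisfy $[\xi,\theta]=\nu_0(T\theta)$ for all $\theta$. Then $\widehat w=BW+BT\xi$. For any $w=BW+v$,

$$[\xi,\xi]=v\cdot BT\xi+(\nu_0-B^*v)(T\xi)\le\Phi(w)^{1/2}[\xi,\xi]^{1/2}.$$

For $v=BT\xi$, the functional $\theta\mapsto(\nu_0-B^*v)(T\theta)$ is the bilinear form of $\mathrm{pen}$ evaluated at $(\xi,\theta)$. Therefore $\Phi(\widehat w)\le[\xi,\xi]\le\Phi(w)$. ■

The next lemma is the central estimate. Let $\chi(t)=\int_{x\notin[0,N]}K(t-x)\,dx$.

LEMMA 3. *Under A1, for $\nu=f\mu$,*

$$c\|\nu\|_\rho^2\le\|\nu\|_K^2\le C\|\nu\|_\rho^2+C\int f^2\chi\,d\mu.$$

*If $K$ vanishes outside $[-1,1]$, the same bounds hold for $\nu=\ell+f\mu$, where $\ell$ is any finite signed measure on $[1,N-1]$.*

PROOF. Write $\theta_x(t)=\sum_j\gamma_j(x)(t-x)^j$ and $\psi_j(x)=\int K_j(t-x)\nu(dt)$. Then

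$$\nu(T\theta)=\int\sum_j\gamma_j(x)\psi_j(x)\,dx,\qquad\sum_j\|\psi_j\|_2^2=\|\nu\|_S^2.\tag{15}$$

For Taylor fields, $T\theta^u=\sum_jK_j*u^{(j)}/j!$. This is the Fourier multiplier with symbol

$$H(\omega)=\sum_{j<k}\widetilde K_j(\omega)\frac{(i\omega)^j}{j!},\qquad H(0)=1,\qquad|H|^2\rho_*\le k\rho,\tag{16}$$

where the inequality follows from Cauchy–Schwarz.

We start with the lower bound. Take $\gamma_j=\psi_j$. By (13), $\mathrm{pen}(\theta)\le\|\theta\|^2\le C\|\nu\|_S^2$, so (15) gives $\|\nu\|_K\ge c\|\nu\|_S$.

Next choose $\omega_*\in(0,1]$ such that $|H|\ge1/2$ on $[-\omega_*,\omega_*]$. Every real $g\in L_2$ with spectrum in this interval equals $T\theta^u$ for some $u$ with $\|u^{(k)}\|_2\le2\|g^{(k)}\|_2$. Using (14) and maximizing over $g$,

$$\|\nu\|_K^2\ge c\int_{|\omega|\le\omega_*}|\widetilde\nu|^2\rho_*\,d\omega.$$

These two bounds suffice, because $\rho\le C(S+\rho_*\mathbf 1_{|\omega|\le\omega_*})$.

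For the upper bound we may assume that $\nu=F^{(k)}$ as in (11). Let $\mathrm{pen}(\theta)\le1$, take $u$ from Lemma 1, and put $\vartheta=\theta-\theta^u$. Integration by parts, Parseval's identity and (16) give

$$|\nu(T\theta^u)|\le\sqrt k\,\|\nu\|_\rho\|u^{(k)}\|_2\le C\|\nu\|_\rho.$$

Apply (15) to $\vartheta$ and split the integral. By (13), the part over $x\in[0,N]$ is at most $C\|\vartheta\|\,\|\nu\|_S$ in absolute value. The remaining part is

$$\int_{x\notin[0,N]}\int K(t-x)\vartheta_x(t)f(t)\,\mu(dt)\,dx,$$

to which $\ell$ contributes nothing. Its absolute value is at most $\|\vartheta\|(\int f^2\chi\,d\mu)^{1/2}$. Finally, $\|\vartheta\|\le C$ by Lemma 1, and $S\le\rho$. ■

Write $B^*w=f_w\mu$. Cauchy–Schwarz at each payment date gives, for $g\ge0$,

$$\int f_w^2g\,d\mu\le\sum_iw_i^2\sum_jg(\tau_{ij}).\tag{17}$$

Let $R(w)$ be the risk of $w\cdot p$ as an estimator of $d^{(l)}(s)$, and define

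$$\Psi_\varphi(w)=1+|w|^2+\|W\mu-B^*w\|_\varphi^2.$$

LEMMA 4. *Under A1–A3:*

*(a) $\Psi_\rho(\widehat w)\le C\inf_w\Psi_\rho(w)$;*

*(b) $R(w)\asymp\Psi_{\rho_*}(w)$ for all $w$;*

*(c) $R^*\le\inf_wR(w)\le7R^*$.*

PROOF. (a) By A2, the sums $\sum_j|W(\tau_{ij})|$ and $\sum_j\chi(\tau_{ij})$ are bounded by $C$. Hence $|BW|^2\le C\int|W|\,d\mu\le C$. By (17), also $\int(W-f_w)^2\chi\,d\mu\le C(1+|w|^2)$. Lemma 3 now gives $1+\Phi(w)\asymp\Psi_\rho(w)$, and Lemma 2 applies.

(b) Taylor's formula gives $|d^{(l)}(s)-\int Wd\,d\mu|\le C$ on $\mathcal D$. With (11), this shows that $1+R(w)\asymp\Psi_{\rho_*}(w)$.

It remains to show that $R(w)\ge c$. Take a bump $g\in\mathcal D$ that vanishes outside $[s-1/2,s+1/2]$, with $|g|\le C$ and $g^{(l)}(s)=c$. Then $|Bg|^2\le q\int g^2d\mu\le C$, so

$$c\le|g^{(l)}(s)-w\cdot Bg|+C|w|\le CR(w)^{1/2}.$$

(c) This is the classical argument of the minimax papers cited in section 1. By A3, $|Bg|^2+\int_0^N(g^{(k)})^2$ is an equivalent squared Hilbert norm on the Sobolev space of order $k$. Let $g$ represent the target functional, and let $V$ be its squared norm. The weights $w=Bg$ have bias $-\int_0^Ng^{(k)}d^{(k)}$, so $R(w)\le V$.

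The functions $\pm g/\sqrt V$ belong to $\mathcal D$ and have target values $\pm\sqrt V$. Their mean price vectors are opposite and have length at most one. Under one of them, any estimator has the wrong sign with probability at least $\Pr\{N(0,1)>1\}>1/7$. Thus $R^*\ge V/7$. ■

PROOF OF THE UPPER BOUNDS IN THEOREMS 1 AND 2. Condition (8) says that $\rho\asymp\rho_*$. The upper bound in Theorem 1 is then immediate from Lemma 4.

Now assume A4, and let $\nu=W\mu-B^*w=f\mu$. By (17), $\int f^2d\mu\le Cm(1+|w|^2)$. We use a standard large sieve argument. Majorize the indicator of an interval $I$ of length $2m$ by a Gaussian function of width $m$. This gives

$$\int_I|\widetilde\nu|^2d\omega\le Cm\iint|f(t)f(t')|e^{-m^2(t-t')^2/4}\mu(dt)\mu(dt')\le C\int f^2d\mu\le Cm(1+|w|^2),\tag{18}$$

where the second inequality uses $2|f(t)f(t')|\le f(t)^2+f(t')^2$ and A4.

Put $\Lambda_+=\sup G_m$ and $\Lambda_-=1/\inf G_m$. Both are at least one, since $G_m(\omega)\to1$ as $\omega\to\infty$. By definition,

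$$\rho\le\Lambda_+(\rho_*+1/m),\qquad\rho_*\le\Lambda_-(\rho+1/m).$$

Use these inequalities and (18) on $[-m,m]$. Outside that interval both weights are at most $C\omega^{-2}$. Summing (18) over intervals of length $2m$ shows that this region contributes at most $C(1+|w|^2)$. Therefore

$$\Psi_\rho\le C\Lambda_+\Psi_{\rho_*},\qquad\Psi_{\rho_*}\le C\Lambda_-\Psi_\rho.$$

Lemma 4 gives $R(\widehat w)\le C\Lambda_+\Lambda_-R^*=C\Lambda(m)R^*$. ■

All the lower bounds come from one construction. Put

$$G_m(\omega,\eta)=\frac{1+m\rho(\eta\omega)}{1+m\rho_*(\omega)}.$$

LEMMA 5. *Let $m\ge2$, $A\ge1$ and $J\ge1$. Let $\omega_0,\dots,\omega_J$ be distinct positive numbers, and set*

$$\Gamma=\inf_{1/A\le\eta\le A}\ \max_{1\le j\le J}\frac{G_m(\omega_0,\eta)}{G_m(\omega_j,\eta)}.$$

*There are a design of the kind described in Theorem 2, satisfying A1–A4, and a date $s$, such that the estimator of $d(s)$ with any bandwidth $\eta\in[1/A,A]$ satisfies $R\ge c\,\Gamma R^*/J$.*

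PROOF. We offer $J+1$ ways of replicating a zero coupon bond, one for each frequency. The first is the best, but the kernel method prefers the others.

*Step 1: the design.* Let $\gamma>0$ be a small constant, depending only on $K$ and $k$, to be fixed in Step 3. Put

$$t_0=Z,\qquad t_j=\gamma\Gamma Z\quad(j\ge1),\qquad a_j^2=\{1+m\rho_*(\omega_j)\}/t_j.$$

We choose $Z$ large, then a coupon period $\Delta>A$ large, and then $n$ large. Constants $C'$ may depend on everything chosen before $\Delta$. Below, $\varphi$ ranges over $\rho_*$ and the weights $\rho(\eta\,\cdot)$ with $\eta\in[1/A,A]$. These are equicontinuous at each $\omega_j$ and bounded by $C'(\omega^{-2}+\omega^{-2k})$.

Take a smooth $\phi$ with compact support in $(0,1)$ and $\int\phi^2=2$. Define

$$F_j(u)=\omega_j^{-k}\Delta^{-1/2}\phi(u/\Delta)\cos(\omega_ju),\qquad v_j=F_j^{(k)},\qquad V_j(t)=\sum_{r=0}^{m-1}v_j(t-r\Delta).$$

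For large $\Delta$ we have $|v_j|\le C\Delta^{-1/2}$. As $\Delta\to\infty$, the Gram matrices in $L_2$ of the families $\{v_j\}$ and $\{V_j^{(k)}/(\sqrt m\,\omega_j^k)\}$ tend to the identity.

Let $E_j=\{\omega:\big||\omega|-\omega_j\big|\le\Delta^{-1/2}\}$. Since $\widetilde\phi$ decays rapidly, for every $r$,

$$|\widetilde V_j(\omega)|\le C_r'\Delta^{-r}|\omega|^k(1+|\omega|)^{-k-r}\qquad(\omega\notin E_j).\tag{19}$$

Together with $\|V_j\|_2^2\to m$, this gives $\|V_j\,dt\|_\varphi^2\to m\varphi(\omega_j)$, uniformly in $\varphi$.

Set

$$s=N=m\Delta,\qquad z=\Delta/n,\qquad u_i=(i-\tfrac12)z,\qquad b=(3z/2)^{1/2},$$

and let $v=\sum_{j=0}^Ja_jv_j$ and $\beta=2\max|v|$. Bond $i$ pays $b$ at each date $u_i+r\Delta$, $0\le r<m$, and pays $b\{\beta+v(u_i)\}>0$ at $N$.

The measure $\mu$ consists of a fine grid approximating $\frac32dt$ and an atom at $N$ of mass at most $C(\sum_ja_j)^2$. For large $Z$ this atom is as small as we wish. Hence A4 holds. Conditions A1 and A2 hold with $\lambda=1$ and $\kappa=q=2$, with $h$ replaced by any $\eta\in[1/A,A]$. We also take $Z$ so large that $a_j^{-2}\ge A$ for all $j$.

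To check A3, suppose that $BP=0$. The polynomial $\sum_rP(u+r\Delta)+\beta P(N)$ then equals $-P(N)v(u)$ at each $u_i$. It vanishes at more than $k$ grid points near zero, so it vanishes identically. Since $v$ is not zero on the grid, $P(N)=0$. Hence $\sum_rP(u+r\Delta)\equiv0$, and $P=0$.

*Step 2: four inequalities.* For a portfolio $w$, put

$$\nu_w=\delta_N-B^*w,\qquad U_\varphi(w)=|w|^2+\|\nu_w\|_\varphi^2,\qquad y_j=b\sum_iw_iv_j(u_i).$$

Then $U_{\rho_*}(w)=R(w)$ and $\nu_w(V_j)=-my_j$. The Gram matrix of the vectors $(bv_j(u_i))_i$ is close to $3/2$ times the identity, so $\sum_jy_j^2\le2|w|^2$. We claim that, for all $j$, $\varphi$, $\eta$ and $w$,

$$\inf_{w'}U_\varphi(w')\le2a_j^{-2}\{1+m\varphi(\omega_j)\},\tag{20}$$

$$y_0^2\{1+m\rho(\eta\omega_0)\}\le C\,U_{\rho(\eta\,\cdot)}(w),\tag{21}$$

$$\sum_{j=0}^Jy_j^2\{1+m\rho_*(\omega_j)\}\le2R(w),\tag{22}$$

$$\Big|1-\sum_{j=0}^Ja_jy_j\Big|\le CN^{1/2-k}R(w)^{1/2}.\tag{23}$$

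For (20), let $v_j^z$ be the $k$th difference quotient of $F_j$ with step $z$. Take $w_i'=bv_j^z(u_i)/Y$, where $Y$ is chosen to make the total payment at $N$ equal to one. As $n\to\infty$ we have $Y\to\frac32\int v_jv$, because $\int v_j=0$. For large $\Delta$ this limit is close to $\frac32a_j$. Also $|w'|^2Y^2\to\frac32\|v_j\|_2^2$.

The measure $-\frac23Y\nu_{w'}$ is a Riemann sum for $V_j\,dt$, so its transform converges to $\widetilde V_j$. By summation by parts, this transform is bounded by a multiple of $\min(1,|\omega|^k)$, uniformly in $n$. Dominated convergence shows that its squared $\varphi$-norm tends to $\|V_j\,dt\|_\varphi^2$, uniformly in $\varphi$. This gives (20).

For (21), we may assume that the right side is finite. Then $B^*w$ has total mass one, so $|\widetilde\nu_w|$ is at most twice the total variation of $B^*w$. Thus $|\widetilde\nu_w|\le C'\Delta^{1/2}|w|$. Let $\underline\rho=\inf_{\omega\in E_0}\rho(\eta\omega)$. Write $\nu_w(V_0)$ as a Fourier integral, use Cauchy–Schwarz on $E_0$, and use (19) on its complement. We obtain

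$$\underline\rho^{1/2}\,m|y_0|\le\|\nu_w\|_{\rho(\eta\,\cdot)}\|V_0\|_2+o(1)|w|\qquad(\Delta\to\infty),$$

uniformly in $w$, $\eta$ and $n$. Hence $m\underline\rho\,y_0^2\le CU_{\rho(\eta\,\cdot)}(w)$. For large $\Delta$, equicontinuity gives $m\rho(\eta\omega_0)\le1+m\underline\rho$. Since $y_0^2\le2|w|^2$, (21) follows.

For (22), write $\nu_w=F^{(k)}$ as in (11). Then $my_j=\pm\int FV_j^{(k)}$. Bessel's inequality for the nearly orthonormal family in Step 1 gives $\sum_jm\omega_j^{-2k}y_j^2\le2\|F\|_2^2$. Add $\sum_jy_j^2\le2|w|^2$.

For (23), take

$$g(t)=(1+\beta/m)\cos(2\pi t/N)-\beta/m.$$

Then $g(N)=1$, and $\sum_{r<m}g(u+r\Delta)=-\beta$ because $m\ge2$. Therefore $(Bg)_i=bv(u_i)$ and $\nu_w(g)=1-\sum_ja_jy_j$. Now use (11) and $\int_0^N(g^{(k)})^2\le CN^{1-2k}$.

*Step 3: the portfolio chosen by the kernel method.* Let $\widehat w$ be the weights of the estimator with bandwidth $\eta$. Divide dates by $\eta$, and divide payments and prices by $\sqrt\eta$. The bandwidth and intensity become one, and the weights become $\sqrt\eta\,\widehat w$. Lemma 4(a) applies in these units.

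In that lemma, with $l=0$, we may replace $W\mu$ by $\delta_s$. Indeed, the transform of their difference is bounded by $C\min(1,|\omega|^k)$, so its $\rho$-norm is bounded. In the original units the conclusion reads

$$1+\eta\,U_{\rho(\eta\,\cdot)}(\widehat w)\le C\Big\{1+\eta\inf_wU_{\rho(\eta\,\cdot)}(w)\Big\}.$$

Let $x_j=a_jy_j$, evaluated at $\widehat w$. Combine the last display with (20), (21) and $1/\eta\le A\le a_j^{-2}$. By the definition of $\Gamma$,

$$x_0^2\,Z\,G_m(\omega_0,\eta)\le C\min_{j\ge1}t_jG_m(\omega_j,\eta)\le C\gamma Z\,G_m(\omega_0,\eta).$$

Here $C$ depends only on $K$ and $k$. Fix $\gamma\le1$ so that this implies $|x_0|\le1/4$.

Either $R(\widehat w)\ge\Gamma Z$, or (23) gives $\sum_{j\ge0}x_j\ge3/4$ for large $\Delta$. In the second case $\sum_{j\ge1}x_j\ge1/2$, and (22) yields

$$2R(\widehat w)\ge\sum_{j\ge1}t_jx_j^2\ge\frac{\gamma\Gamma Z}{4J}.$$

On the other hand, (20) with $j=0$ and $\varphi=\rho_*$ gives $R^*\le2Z$. ■

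PROOF OF THE LOWER BOUNDS IN THEOREMS 1 AND 2. Apply Lemma 5 with $A=J=1$ and distinct frequencies satisfying $G_m(\omega_0)/G_m(\omega_1)\ge\Lambda(m)/2$. This completes Theorem 2.

If the ratio in Theorem 1 is bounded over designs with positive payments and $l=0$, then $\Lambda(m)$ is bounded in $m$. Since $\Lambda_+,\Lambda_-\ge1$, it follows that $1/C\le G_m(\omega)\le C$ for all $m$ and $\omega$. Letting $m\to\infty$ gives (8). ■

PROOF OF THEOREM 3. Uniformly in $\eta\in[1/A,A]$,

$$G_m(\omega,\eta)\to1\quad(\omega\to\infty),\qquad G_m(\omega,\eta)\to S(0)\eta^{-2k}\quad(\omega\to0).$$

Suppose first that $\alpha\le k$. Then $\rho(\omega)\ge c\,\omega^{-2\alpha}$ for all $\omega>0$. Take $\omega_0=m^{1/(2k)}$. By (10), $G_m(\omega_0,\eta)\ge c\Lambda(m)\eta^{-2\alpha}$. With $\omega_1$ very large and $\omega_2$ very small,

$$\Gamma\ge c\Lambda(m)\inf_\eta\eta^{-2\alpha}\max(1,\eta^{2k})\ge c\Lambda(m).$$

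Lemma 5 with $J=2$ gives the result.

Suppose now that $\alpha>k$, or that $K$ is Gaussian, in which case $S(\omega)\asymp(1+\omega^2)^{k-1}e^{-\omega^2}$. In both cases $\rho\le C\rho_*$, so $\Lambda(m)\le C\Lambda_-$. Also $\rho(\omega')\le C\rho(\omega)$ whenever $\omega'\ge\omega>0$.

The supremum of $m\rho_*/(1+m\rho)$ is at least $\Lambda_--1$. Letting $\omega\to0$ shows that it is also at least $1/S(0)$. So we can choose $\bar\omega$ with

$$\frac{m\bar\omega^{-2k}}{1+m\rho(\bar\omega)}\ge c\Lambda(m).$$

Let $\omega_1,\dots,\omega_J$ be the numbers $2^r\bar\omega$ for integers $|r|\le\lceil\log_2A\rceil$. Then $J\le C\log A$. For each $\eta\in[1/A,A]$, some $\eta\omega_j$ lies in $[\bar\omega,2\bar\omega]$, and for that $j$,

$$G_m(\omega_j,\eta)\le C\eta^{-2k}/\Lambda(m).$$

Take $\omega_0$ so small that $G_m(\omega_0,\eta)\ge\eta^{-2k}/2$. Then $\Gamma\ge c\Lambda(m)$, and Lemma 5 applies. ■

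PROOF OF THEOREM 4. For $t\in[1,N-1]$, $T\theta(t)$ depends only on the $\theta_x$ with $x\in[0,N]$. By (13), $\theta\mapsto\ell(T\theta)$ is therefore continuous on $\mathcal H$. The proof of Lemma 2, with $\nu_0=\ell$ and $W=0$, shows that the weights of $\ell(T\widehat\theta)$ minimize $|w|^2+\|\ell-B^*w\|_K^2$.

The function $\chi$ vanishes on $[1,N-1]$, so (17) gives $\int f_w^2\chi\,d\mu\le2q|w|^2$. By Lemma 3, (8) and (11), the minimized expression is comparable to $R(w)$ for every $w$. The proof of Lemma 4(c) uses only A3 and continuity of the target functional, so it applies to $\ell$. ■
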